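# A Short Proof of the Malivert–Boissard Theorem on Weak Efficient Sets

Claude

*Autonomous unpublished manuscript*

Let $P$ be the problem of minimizing $k$ continuous, strictly quasiconvex objectives over a closed convex subset of $\mathbb{R}^n$. Malivert and Boissard proved that the weak efficient set of $P$, when bounded, consists of the efficient points of the subproblems with at most $n$ objectives, together with the points that these enclose. We give a short self-contained proof based on the signs in a linear relation. It needs neither Helly's theorem, nor Carathéodory's theorem, nor induction. It applies as soon as the weak efficient set contains no halfline.

**Keywords:** Multiobjective optimization, Weak efficiency, Strict quasiconvexity, Pareto reducibility.

**2020 Mathematics Subject Classification:** 90C29, 52A35

## 1. Introduction

Let $X\subset\mathbb{R}^n$, $n\ge 1$, be closed and convex, and let $f_1,\dots,f_k:X\to\mathbb{R}$ be continuous. This note concerns the weak efficient set $\mathit{WEff}\,P$ of the problem

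$$(P)\qquad \min_{x\in X}\,(f_1,\dots,f_k).$$

For convex objectives and under a boundedness assumption, Ward [9] recovered this set from the subproblems with at most $n$ objectives. Malivert and Boissard [4, Theorem 3.7] did so for strictly quasiconvex objectives when $\mathit{WEff}\,P$ is bounded. Their proof combines an induction on the objectives, two applications of Helly's theorem, Carathéodory's theorem, and a min–max estimate on the boundary of a simplex.

Its first step states that every weakly efficient point is efficient for some subproblem. This property goes back to [3] in the convex case and is called Pareto reducibility in [6]. A short proof by scalarization is given in [7] for convex and convexlike objectives. Level sets and Helly's theorem are used in [1] to bound the number of objectives needed. Plastria [5] obtained a version of the structure theorem for lower semicontinuous objectives, in terms of the weak efficient sets of the subproblems.

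We work throughout with one minimal family of objectives for which a given point is weakly efficient. Minimality replaces the induction and the first use of Helly's theorem. If the family has more than $n$ members, a single sign argument shows that it has exactly $n+1$ and produces a simplex around the point. Finitely many strict inequalities then define a neighborhood of weakly efficient points.

The ingredients have known sources. Choosing one point for each omitted set, and splitting a relation according to its signs, is the device in Radon's proof of Helly's theorem [8]. The closest geometric argument known to us is Zălinescu's proof of a Helly theorem for cones [10, Lemma 11 and Proposition 14]. It reaches the same simplex through Radon's theorem and a separate proof of affine independence; see also [2]. The use of a simplex in the present problem, the perturbation in Case 1 below, and the prolongation of a segment to the boundary are taken from [4]. Lemma 3.2 and the final deduction follow [4] and [9]. Our contribution is the shorter proof of Theorem 3.1. No result of these papers is assumed.

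Section 2 fixes the notation. Section 3 contains the whole proof, ending with the main result, Theorem 3.3.

## 2. Basic concepts

As in [4], a function $f:X\to\mathbb{R}$ is called *strictly quasiconvex* if, for all $u,y\in X$ and $0<t<1$,

$$f((1-t)u+ty)\le\max(f(u),f(y)),$$

with strict inequality whenever $f(u)\ne f(y)$.

For a nonempty $I\subset\{1,\dots,k\}$, let $P_I$ be the problem with objectives $f_i$, $i\in I$. For $x\in X$ put

$$L_i(x)=\{y\in X: f_i(y)<f_i(x)\}.$$

A point $x\in X$ belongs to $\mathit{WEff}\,P_I$ if the sets $L_i(x)$, $i\in I$, have no common point. It belongs to $\mathit{Eff}\,P_I$ if no $u\in X$ satisfies $f_i(u)\le f_i(x)$ for all $i\in I$ with at least one strict inequality. Thus

$$\mathit{Eff}\,P_I\subset \mathit{WEff}\,P_I\subset \mathit{WEff}\,P.$$

Let $f_i$ be strictly quasiconvex and let $x,u\in X$. Then

$$f_i(u)\le f_i(x),\quad y\in L_i(x),\quad 0<t\le1\quad\Longrightarrow\quad(1-t)u+ty\in L_i(x).\tag{1}$$

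Indeed, for $t<1$ the value of $f_i$ at this point is at most $f_i(y)<f_i(x)$ if $f_i(u)=f_i(y)$, and is less than $\max(f_i(u),f_i(y))\le f_i(x)$ otherwise.

In particular, $L_i(x)$ is convex. Taking $u=x$ in (1), and for $y$ a convex combination of finitely many points $y_j$, we obtain

$$y_j\in L_i(x),\quad t_j>0,\quad 0<\sum_j t_j\le 1\quad\Longrightarrow\quad x+\sum_j t_j(y_j-x)\in L_i(x).\tag{2}$$

Interiors and boundaries are taken in $\mathbb{R}^n$. The remaining notation comes from [9]:

$$r[x,v]=\{x+tv:t\ge0\},$$

$$U(P,n)=\bigcup\{\mathit{Eff}\,P_I: I\subset\{1,\dots,k\},\ 1\le|I|\le n\},$$

$$S(P,n)=\{x\in X\setminus U(P,n): r[x,v]\text{ meets }U(P,n)\text{ for every }v\ne0\}.$$

## 3. Determination of *WEff P*

**Theorem 3.1.** *If $f_1,\dots,f_k$ are strictly quasiconvex and continuous on $X$, then*

$$\mathit{WEff}\,P\subset U(P,n)\cup\operatorname{int}(\mathit{WEff}\,P).$$

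**Proof.** Let $x\in\mathit{WEff}\,P$, and choose a minimal nonempty $J\subset\{1,\dots,k\}$ such that

$$\bigcap_{i\in J}L_i(x)=\emptyset.\tag{3}$$

By minimality, for each $j\in J$ there is $y_j\in X$ with

$$y_j\in L_i(x)\quad\text{for all } i\in J\setminus\{j\}.\tag{4}$$

(If $J=\{j\}$, take $y_j=x$.)

*Case 1: $|J|\le n$.* Suppose that $u\in X$ satisfies $f_i(u)\le f_i(x)$ for all $i\in J$, with strict inequality for some index $j$. For small $t>0$, the point $(1-t)u+ty_j$ lies in $L_j(x)$ by continuity, and in every other $L_i(x)$, $i\in J$, by (1) and (4). This contradicts (3). Hence $x\in\mathit{Eff}\,P_J\subset U(P,n)$.

*Case 2: $|J|>n$.* The vectors $y_j-x$ are linearly dependent. Take any nontrivial relation $\sum_{j\in J}a_j(y_j-x)=0$, scaled so that $\sum_j|a_j|=1$ and some coefficient is positive. We claim that all the coefficients are positive. Put

$$z=x+\sum_{a_j>0}a_j(y_j-x)=x+\sum_{a_j<0}|a_j|(y_j-x).$$

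By (2) and (4), the first expression gives $z\in L_i(x)$ for each $i\in J$ with $a_i\le0$. If there is such an $i$, then $z\ne x$. The second sum is then nonempty, and it gives $z\in L_i(x)$ for each $i$ with $a_i>0$. This contradicts (3) and proves the claim.

Since no nontrivial relation has a zero coefficient, any $|J|-1$ of the vectors $y_j-x$ are independent. So $|J|=n+1$ and these vectors span $\mathbb{R}^n$. The affine hull of the $y_j$ contains $x=\sum_j a_jy_j$, and is therefore $\mathbb{R}^n$. Thus $C=\operatorname{conv}\{y_j:j\in J\}\subset X$ is an $n$-simplex, and $x\in\operatorname{int}C$ because its barycentric coordinates $a_j$ are positive.

By (4) and continuity,

$$V=\{w\in\operatorname{int}C: f_i(y_j)<f_i(w)\text{ for all distinct }i,j\in J\}$$

is an open neighborhood of $x$. Let $w\in V$, and suppose that some $u$ lies in $L_i(w)$ for every $i\in J$. The halfline $r[w,w-u]$ leaves $C$ at a point $y$ of some facet $\operatorname{conv}\{y_j:j\in J\setminus\{i\}\}$. The convex set $L_i(w)$ contains both this facet and $u$. Hence $w\in[u,y]\subset L_i(w)$, which is absurd. So $V\subset\mathit{WEff}\,P$, and $x\in\operatorname{int}(\mathit{WEff}\,P)$. □

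**Lemma 3.2.** *If $f_1,\dots,f_k$ are strictly quasiconvex on $X$, then $S(P,n)\subset\mathit{Eff}\,P$.*

**Proof.** Let $x\in S(P,n)$, and suppose that some $u\in X\setminus\{x\}$ satisfies $f_i(u)\le f_i(x)$ for all $i$. The halfline $r[x,x-u]$ contains a point $z\in\mathit{Eff}\,P_I$ with $|I|\le n$, and $x=(1-t)u+tz$ for some $0<t\le1$. As $x\notin L_i(x)$, (1) forces $f_i(x)\le f_i(z)$ for all $i$. Then $x$ belongs to $\mathit{Eff}\,P_I$ as well, although $x\notin U(P,n)$. □

**Theorem 3.3.** *Let $f_1,\dots,f_k$ be strictly quasiconvex and continuous on the closed convex set $X\subset\mathbb{R}^n$. If $\mathit{WEff}\,P$ is bounded, or more generally contains no halfline, then*

$$\mathit{WEff}\,P=U(P,n)\cup S(P,n).$$

**Proof.** The definitions and Lemma 3.2 give the inclusion $\supset$.

For the converse, note that the set

$$X\setminus\mathit{WEff}\,P=\bigcup_{u\in X}\{x\in X: f_i(u)<f_i(x)\text{ for all }i\}$$

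is open in $X$, so $\mathit{WEff}\,P$ is closed. Let $x\in\mathit{WEff}\,P\setminus U(P,n)$ and $v\ne0$. The halfline $r[x,v]$ starts in $\mathit{WEff}\,P$ and is not contained in it, so it passes through a boundary point of this set. That point is weakly efficient and not interior, so it lies in $U(P,n)$ by Theorem 3.1. Hence $x\in S(P,n)$. □

Some assumption on $\mathit{WEff}\,P$ is necessary. For $X=\mathbb{R}$, $f_1(x)=x$ and $f_2(x)=-x$, every point is weakly efficient, while $U(P,1)$ and $S(P,1)$ are empty.

## 4. Conclusion

Theorem 3.3 contains Theorem 3.7 of [4] in full. The proof of Theorem 3.1 takes the place of five results of that paper: Theorems 3.1, 3.2 and 3.5 and Lemmas 3.3 and 3.4. It also shows that every weakly efficient point is efficient for a subproblem with at most $n+1$ objectives, since the argument of Case 1 works for any size of $J$ and Case 2 gives $|J|\le n+1$.

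Continuity enters only as upper semicontinuity along segments, in Case 1, and as lower semicontinuity, to make $V$ open and $\mathit{WEff}\,P$ closed. If $\mathit{Eff}\,P_I$ is replaced by $\mathit{WEff}\,P_I$ in the definition of $U(P,n)$, and $S(P,n)$ is changed accordingly, Case 1 needs no argument and the other proofs carry over. That form of Theorem 3.3 therefore holds for lower semicontinuous strictly quasiconvex objectives. For bounded $\mathit{WEff}\,P$ it is due to Plastria [5]. His result is quoted from memory, and the full texts of [5] and [9] were not available to us, so the step-by-step comparison above is with [4].
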